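\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\begin{document}

\title{High-Precision Minimization of Convex Sums by Quantum Amplitude Estimation,\\ with Optimal Query Complexity in Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Many problems in data analysis and planning ask for the minimum of an average of $N$ convex functions of $d$ variables.
When the tolerance $\epsilon$, measured relative to the scale of one term, is below $1/N$, quantum amplitude estimation cannot evaluate such an average asymptotically faster than direct summation.
The standard approach in this regime is a cutting-plane method, which makes $O(Nd\log(1/\epsilon))$ queries for the value and a subgradient of a single term.
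We give a quantum algorithm that makes $\widetilde O(N+d\sqrt N)$ such queries, with only logarithmic factors depending on $\epsilon$.
It applies to arbitrary Lipschitz convex terms on a convex body, without smoothness, strong convexity or a good initial point.
If $d\le N^{1/2-\alpha}$ for a fixed $\alpha>0$ and $2^{-N}\le\epsilon\le 1/(4N)$, we determine the quantum query complexity up to a constant factor: it is $\Theta(N\log(1/\epsilon)/\log N)$.
In this range, minimization to inverse polynomial accuracy therefore costs as many queries as a constant number of evaluations of the objective.
In contrast, for large $d$ and $\epsilon\le 1/(N\sqrt d)$, every randomized classical algorithm needs $\Omega(N(d/\log d)^{1/3})$ queries.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Sums over data points are natural targets for quantum algorithms.
Quantum amplitude estimation (QAE)~\cite{BHMT} finds the average of bounded terms to within $\epsilon$ using $O(1/\epsilon)$ queries, however many terms there are.
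Kaneko, Miyamoto, Takeda and Yoshino~\cite{KMTY} applied this to linear regression, and then to convex objectives of the form
\begin{equation}
F(x)=\frac1N\sum_{k=1}^N f_k(x),\qquad x\in\mathbb R^d. \label{eq:F}
\end{equation}
They run Newton's method on a classical computer and obtain the gradient and the Hessian by QAE.
For a strongly convex objective with a Lipschitz Hessian and a good initial point, the cost is polynomial in $d$ and nearly linear in $1/\epsilon$.
Later algorithms handle nonsmooth objectives at a cost polynomial in $1/\epsilon$~\cite{SZ}, or reach high precision at a cost polynomial in a condition number~\cite{ZZFWL}.

These results leave open whether QAE helps for a general convex sum at high precision.
There is a good reason to doubt it.
Once $\epsilon<1/N$, even one evaluation of $F$ to accuracy $\epsilon$ takes $\Omega(N)$ quantum queries~\cite{BBCMW}, and for regression Ref.~\cite{KMTY} recommends the classical method in this regime.
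For a general convex sum, the corresponding classical method is a cutting-plane method.
It evaluates all the terms at $O(d\log(1/\epsilon))$ points, and so it makes
\begin{equation}
O\left(Nd\log(1/\epsilon)\right) \label{eq:naive}
\end{equation}
queries, where a query returns the value and a subgradient of one term at one point.

The regime is of practical interest.
In a two-stage stochastic program~\cite{BL}, for instance, $x$ is a decision made today and $f_k(x)$ is the cost of the best response in scenario $k$.
The number of scenarios is often much larger than the number of decision variables.
Each $f_k$ is typically nonsmooth, and each query requires solving a further optimization problem.

In this paper, we show that QAE and amplitude amplification remove the product $Nd$ from (\ref{eq:naive}).
We assume only that the $f_k$ are convex and Lipschitz on a known convex body, and we normalize their scale to one.
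Our algorithm makes
\begin{equation}
O\left(\left(N+d\sqrt N\log(dL)\right)L\right),\qquad L:=\log_2(4d/\epsilon), \label{eq:main}
\end{equation}
queries (Theorem~\ref{th:upper}).
We also prove a quantum lower bound (Theorem~\ref{th:qlower}).
Together with a tuned version of the algorithm, it shows that the quantum query complexity is
\begin{equation}
\Theta\left(\frac{N\log(1/\epsilon)}{\log N}\right)
\qquad\text{for}\quad d\le N^{1/2-\alpha},\quad 2^{-N}\le\epsilon\le\frac1{4N}, \label{eq:tight}
\end{equation}
where $\alpha>0$ is any constant.
For example, $\Theta(N)$ queries are necessary and sufficient when $\epsilon=N^{-2}$.
At the same accuracy, a classical algorithm needs $\Omega(N(d/\log d)^{1/3})$ queries (Theorem~\ref{th:clower}).
There is thus a provable polynomial quantum advantage at a precision where QAE gives no advantage for evaluating the objective.

As in Ref.~\cite{KMTY}, the iterates of our method are classical and only the index $k$ is put in superposition.
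The difference lies in what is estimated.
We keep an affine lower bound for each $f_k$ and apply QAE to the nonnegative remainders.
A crude relative estimate of their mean, and one index sampled in proportion to its remainder, cost about $\sqrt N$ queries regardless of how small the remainders are.
Our main observation is that $O(d)$ such samples are enough, on average, to find a point at which one pass over the data improves the lower bounds by a constant factor at the unknown minimizer.

Section~\ref{sec:prelim} fixes notation and reviews the baseline methods.
Section~\ref{sec:method} presents the algorithm.
Section~\ref{sec:lower} proves the lower bounds and discusses earlier work, and Sec.~\ref{sec:summary} concludes.
The lemmas are proved in the Appendix.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations and definitions}

We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$.
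The notation $\widetilde O$ hides factors polylogarithmic in $N$, $d$ and $1/\epsilon$.
Throughout, $K\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior.
For a continuous function $u$ on $K$, let $\osc(u):=\max_Ku-\min_Ku$.

For a continuous convex function $\Psi$ on $K$, let $\pi_\Psi$ be the distribution on $K$ with density proportional to $e^{-\Psi}$, and put
\begin{equation}
\Phi(\Psi):=-\ln\left(\frac1{\operatorname{vol}K}\int_Ke^{-\Psi(y)}\,dy\right).
\end{equation}
Then $\Phi(0)=0$ and
\begin{equation}
\Phi(\Psi+u)-\Phi(\Psi)=-\ln \E_{y\sim\pi_\Psi}e^{-u(y)}. \label{eq:increment}
\end{equation}
When $\Psi$ is clear from the context, $\bar x$ denotes the mean of $\pi_\Psi$, and $\sigma(w)$ denotes the standard deviation of $w\cdot y$ for $y\sim\pi_\Psi$.

For $w\ne0$, the random variable $Y=w\cdot(y-\bar x)/\sigma(w)$ is log-concave with mean $0$ and variance $1$.
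Every such variable has a density bounded by $1$ and satisfies
\begin{equation}
\Pr[Y\ge0]\ge 1/e,\qquad \Pr[|Y|>t]\le e^{1-t}\quad(t\ge0); \label{eq:logconcave}
\end{equation}
see Sec.~5 of Ref.~\cite{LV}.

\subsection{Minimization of a convex sum}\label{sec:problem}

Let $f_1,\dots,f_N$ be convex functions on $K$, and let $F$ be their average (\ref{eq:F}).
We fix a minimizer $x^\star$ of $F$ on $K$ and write $F^\star=F(x^\star)$.
The task is to output, as classical data, an \emph{$\epsilon$-minimizer}: a point $x\in K$ with $F(x)\le F^\star+\epsilon$.

For each $k$ and $x\in K$, let $g_k(x)$ be a subgradient of $f_k$ at $x$.
This means that the \emph{tangent}
\begin{equation}
\ell_{k,x}(y):=f_k(x)+g_k(x)\cdot(y-x)
\end{equation}
satisfies $\ell_{k,x}\le f_k$ on $K$.
A \emph{pass} is the evaluation of all $N$ tangents at one point.

A pass gives the value and a subgradient of $F$.
The center-of-gravity method~\cite{Levin,Newman} needs $O(d\log(1/\epsilon))$ passes, which gives (\ref{eq:naive}).
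There is also a simple quantum baseline.
One can introduce a variable $z_k\ge f_k(x)$ for each term, apply a cutting-plane method in dimension $N+d$, and look for violated constraints by Grover search, as Ref.~\cite{AG} does for linear programs.
This takes $\widetilde O(\sqrt N(N+d))$ queries.
The bound (\ref{eq:main}) improves on both baselines when $1\ll d\ll N$.

\section{Convex optimization by quantum amplitude estimation}\label{sec:method}

\subsection{Quantum amplitude estimation}

Suppose that a unitary prepares a state in which a flag qubit equals $1$ with probability $p$.
With $O(t)$ uses of this unitary and its inverse, QAE outputs $\hat p$ such that
\begin{equation}
|\hat p-p|\le\frac{2\pi\sqrt p}{t}+\frac{\pi^2}{t^2} \label{eq:QAE}
\end{equation}
with probability at least $8/\pi^2$ (Theorem~12 of Ref.~\cite{BHMT}).
Combining QAE with maximum finding and amplitude amplification gives the following standard procedure.
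It is the only quantum component of our method.

\begin{lemma}\label{lem:sample}
Let $r_1,\dots,r_N\ge0$ be given by an oracle, let $r$ be their mean, and let $\delta,\gamma\in(0,1/2)$.
There is a quantum algorithm with $O(\sqrt N\delta^{-1}\log(1/\gamma))$ queries whose output is within total variation distance $\gamma$ of a random output consisting of
\begin{enumerate}
\item[(a)] a number $\hat r$ with $r\le\hat r\le(1+\delta)r$, and
\item[(b)] if $r>0$, an index that is independent of $\hat r$ and equals $k$ with probability $r_k/(Nr)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sample}.

\subsection{Assumptions}

\begin{assumption}\label{ass:convex}
The functions $f_k$ are convex on a known convex body $K$, and
\begin{equation}
|g_k(x)\cdot(y-z)|\le1\qquad\text{for all }k\in[N]\text{ and }x,y,z\in K. \label{eq:scale}
\end{equation}
\end{assumption}

Condition (\ref{eq:scale}) only fixes the unit in which $\epsilon$ is measured.
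If the subgradients have norm at most $G$ and $K$ has diameter $R$, we divide the functions and the tolerance by $GR$.
The condition implies
\begin{equation}
\osc(\ell_{k,x})\le1,\qquad 0\le f_k-\ell_{k,x}\le2\quad\text{on }K. \label{eq:tangent}
\end{equation}

\begin{assumption}\label{ass:oracle}
For $k\in[N]$ and $x\in K$, we can apply the oracle
\begin{equation}
P:\ket{k}\ket{x}\ket{0}\mapsto\ket{k}\ket{x}\ket{f_k(x),g_k(x)}
\end{equation}
and its inverse.
Its action on the last register depends only on the pair $(f_k(x),g_k(x))$.
\end{assumption}

A \emph{query} is one use of $P$ or $P^{-1}$, possibly controlled.
A classical query returns the same pair for one classical input $(k,x)$.
Note that $P$ returns a value and a whole subgradient, whereas the oracles of Ref.~\cite{KMTY} return single first and second partial derivatives.
As in that paper, we neglect the rounding of real numbers and rotation angles.
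The quantum lower bound allows any encoding of the answers, and it allows superpositions of query points from any countable subset of $K$.

\subsection{Details of our method}

The method has a parameter $q\ge2$, which is roughly the factor by which one pass reduces the error.
We set
\begin{equation}
\delta:=\frac1{6q},\qquad a:=c_0\delta^3,
\end{equation}
where $c_0\in(0,1/100)$ is a small absolute constant fixed in Lemma~\ref{lem:gain}.

The algorithm maintains three objects.
The first is a step size $\eta>0$.
The second is a convex function $\Psi$, whose distribution $\pi_\Psi$ indicates where we search.
The third is a \emph{model} $(m_1,\dots,m_N)$, in which each $m_k$ is a tangent of $f_k$.
Different terms may use tangents at different points.
We write
\begin{equation}
m:=\frac1N\sum_km_k,\qquad r_k:=f_k-m_k\ge0,\qquad r:=F-m,\qquad \rho:=r(x^\star).
\end{equation}
The number $\rho\in[0,2]$ is the error of the model at the minimizer.
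It appears only in the analysis.

Given a point $x$, for each $k$ with $r_k(x)>0$ we define the affine function
\begin{equation}
h_k:=\frac{\ell_{k,x}-m_k}{r_k(x)},\qquad\text{so that } h_k(x)=1.
\end{equation}
A \emph{step} of the algorithm changes $\Psi$ and leaves $\eta$ and the model unchanged.
It proceeds as follows.
\begin{enumerate}
\item[(i)] Choose a point $x\in K$ and a function $\hat\sigma$ such that
\begin{align}
|w\cdot(x-\bar x)|&\le a\,\sigma(w)&&\text{for all }w\in\mathbb R^d, \label{eq:mean}\\
\hat\sigma(w)\le\sigma(w)&\le2\hat\sigma(w)&&\text{for }w=\nabla m\text{ and every }w=\nabla h_k. \label{eq:var}
\end{align}
The choice $x=\bar x$, $\hat\sigma=\sigma$ works and needs no query; the slack is for Sec.~\ref{sec:time}.
Call an index $k$ \emph{flat} if $r_k(x)>0$ and $\hat\sigma(\nabla h_k)\le40/\delta$.

\item[(ii)] Apply Lemma~\ref{lem:sample} to $r_1(x),\dots,r_N(x)$ to obtain $\hat r$ and, if $\hat r>0$, an index $k$.
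One more query gives $h_k$.

\item[(iii)] Replace $\Psi$ by $\Psi+u$, where
\begin{equation}
u:=\begin{cases}
\delta a\,h_k^+ & \text{(A) if }\eta\hat r>a,\\
\eta\,(m-m(x)-\hat r)^+ & \text{(B) if }\eta\hat r\le a\text{ and }\eta\hat\sigma(\nabla m)>20a,\\
\eta\,(m-m(x))+\eta\hat r\,\tilde h_k & \text{(C) otherwise.}
\end{cases} \label{eq:u}
\end{equation}
Here $\tilde h_k:=h_k$ if $k$ is flat and $\tilde h_k:=\delta h_k^+$ if it is not.
The last term in (C) is omitted when $\hat r=0$.
\end{enumerate}
In every case $u$ is convex, so $\Psi$ remains convex.

We call a step of type (C) \emph{regular}.
A regular step \emph{proposes} the new model
\begin{equation}
m_k':=\begin{cases}\ell_{k,x}&\text{if $k$ is flat},\\ m_k&\text{otherwise},\end{cases}
\qquad\text{with error}\qquad \rho':=F^\star-\frac1N\sum_km'_k(x^\star)\ge0. \label{eq:proposal}
\end{equation}
Computing the proposed model takes a pass, so we will do this for very few steps.

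The reason for the distinction between flat and other indices is the following.
A tangent that differs steeply from $m_k$ may be a poor approximation of $f_k$ at $x^\star$, so we do not adopt it.
However, such a tangent is a strong cutting plane, and it remains effective after we multiply it by the small weight $\delta$.
Cases (A) and (B) are likewise cutting-plane steps.

The analysis follows the quantity $\Phi(\Psi)-\Psi(x^\star)$.
The next two lemmas describe how its two parts change in one step.
In both, we assume that the output of stage (ii) has exactly the properties (a) and (b) of Lemma~\ref{lem:sample}.

\begin{lemma}\label{lem:gain}
If $c_0$ is a sufficiently small absolute constant, then
\begin{equation}
\Phi(\Psi+u)-\Phi(\Psi)\ge\begin{cases}\delta a/5&\text{in cases (A) and (B)},\\ \eta\hat r-10^{-5}\delta a&\text{in case (C)}.\end{cases}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cost}
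Let $\E_k$ denote the expectation over the sampled index, with everything else in the step fixed.
Then $\E_k\osc(u)\le4\eta$ and
\begin{equation}
\E_k\,u(x^\star)\le\begin{cases}3\delta\eta\rho&\text{in cases (A) and (B)},\\ \eta\left(F^\star-m(x)-\rho'+3\delta\rho\right)&\text{in case (C)}.\end{cases}
\end{equation}
\end{lemma}

On the other hand, convexity limits the total increase.

\begin{lemma}\label{lem:volume}
Every continuous convex function $\Psi$ on $K$ satisfies $\Phi(\Psi)-\Psi(x^\star)\le1+d\ln(1+\osc(\Psi))$.
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:gain}, \ref{app:cost} and \ref{app:volume}.
We now state the main theorem.
The complete algorithm is given in its proof.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:convex} and \ref{ass:oracle} hold, and let $\epsilon\in(0,1)$ and $q\ge2$.
Put $J_q:=1+\ln(d/\epsilon)/\ln q$.
There is a quantum algorithm that makes
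\begin{equation}
O\left(J_q\left(N+q^6d\sqrt N\log(2dJ_q)\right)\right) \label{eq:general}
\end{equation}
queries and outputs an $\epsilon$-minimizer with probability at least $99\%$.
For $q=2$, the number of queries is (\ref{eq:main}).
\end{theorem}

\begin{proof}
Set
\begin{equation}
J:=\lceil10^6J_q\rceil,\qquad S:=\left\lceil\frac{10^5\,d\ln q}{\delta a}\right\rceil,\qquad\gamma:=\frac1{200SJ}.
\end{equation}
Initially $\Psi=0$ and $\eta=a$, and the model consists of the tangents at an arbitrary point of $K$.
The algorithm runs $J$ \emph{phases}, each of which has two parts.
\begin{enumerate}
\item Perform $S$ steps, using the failure parameter $\gamma$ in Lemma~\ref{lem:sample}.
\item Select one of these $S$ steps uniformly at random.
If it is regular, call the phase \emph{successful}, adopt the model proposed by that step, and multiply $\eta$ by $q$.
Otherwise keep the model and divide $\eta$ by $2$.
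\end{enumerate}
The function $\Psi$ is never reset.
The output is the point $x$ of the selected step of the last successful phase.
If there is no successful phase, or if a call to Lemma~\ref{lem:sample} fails to return a required index, the output is an arbitrary point.

\emph{Number of queries.}
The model is known classically, so an oracle call for $r_k(x)$ costs $O(1)$ queries.
A phase uses at most one pass and $O(Sq\sqrt N\log(SJ))$ further queries.
Since $S=O(dq^4\log q)$, the total is (\ref{eq:general}).

\emph{Progress in one phase.}
Replacing every output of Lemma~\ref{lem:sample} by one that satisfies (a) and (b) exactly changes the success probability by at most $SJ\gamma=1/200$.
We analyze the process after this replacement.

Let $D:=\Phi(\Psi)-\Psi(x^\star)$, which is initially $0$.
Consider one step, and let $\chi$ be $1$ if it is regular and $0$ otherwise.
We have $m(x)+\hat r\ge F(x)$.
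Hence Lemmas~\ref{lem:gain} and \ref{lem:cost} show that the increase of $D$, averaged over the sampled index, is at least
\begin{equation}
\chi\,\eta\left(F(x)-F^\star+\rho'\right)+(1-\chi)\frac{\delta a}5-3\delta\eta\rho-10^{-5}\delta a. \label{eq:drift}
\end{equation}

Let $\eta_j$ and $\rho_j$ be the values of $\eta$ and $\rho$ during the steps of phase $j$, and let $\eta_{J+1}$ and $\rho_{J+1}$ be their final values.
Let $x_j$ be the point of the selected step in phase $j$, and let $\chi_j$ indicate that the phase is successful.
If $\chi_j=1$, then $\rho_{j+1}$ equals the value $\rho'$ of the selected step.
Define the nonnegative random variables
\begin{equation}
X:=\sum_{j=1}^J\chi_j\eta_j\rho_{j+1},\qquad
Z:=\sum_{j=1}^J\left[\chi_j\eta_j\left(F(x_j)-F^\star\right)+(1-\chi_j)\frac{\delta a}5\right].
\end{equation}
The selected step is uniform among the $S$ steps of its phase.
Summing (\ref{eq:drift}) over all steps and taking expectations therefore gives
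\begin{equation}
\frac{\E D_{\rm end}}S\ge\E Z+\E X-3\delta\,\E\sum_{j=1}^J\eta_j\rho_j-10^{-5}J\delta a, \label{eq:summed}
\end{equation}
where $D_{\rm end}$ is the final value of $D$.

\emph{Cancellation of the model errors.}
Whether or not phase $j$ is successful,
\begin{equation}
\eta_{j+1}\rho_{j+1}\le q\chi_j\eta_j\rho_{j+1}+\tfrac12\eta_j\rho_j.
\end{equation}
We sum over $j$ and use $\eta_1\rho_1\le2a$ to obtain $\sum_{j=1}^J\eta_j\rho_j\le4a+2qX$.
Since $6\delta q=1$, this yields $3\delta\sum_{j=1}^J\eta_j\rho_j\le12\delta a+X$.
Thus $X$ cancels in (\ref{eq:summed}), and
\begin{equation}
\E Z\le\frac{\E D_{\rm end}}S+12\delta a+10^{-5}J\delta a. \label{eq:EZ}
\end{equation}

\emph{Bound on the total increase.}
The step size never exceeds $aq^J$.
By Lemma~\ref{lem:cost}, the final function $\Psi$ satisfies $\E\osc(\Psi)\le4SJaq^J$.
Moreover, $Sa\le1.2\times10^6dq^2$.
Lemma~\ref{lem:volume} and Jensen's inequality give
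\begin{equation}
\E D_{\rm end}\le1+d\ln\left(10^7dJq^{J+2}\right)\le3dJ\ln q,
\end{equation}
because our choice of $J$ ensures $10^7e\,dq^2\le q^J$ and $J\le q^J$.
Substituting this into (\ref{eq:EZ}) and using $J\ge10^6$, we find $\E Z\le10^{-4}J\delta a$.

\emph{Accuracy of the output.}
By Markov's inequality, $Z\le J\delta a/50$ with probability at least $1-1/200$.
On this event, at most $J/10$ phases are unsuccessful.
The last successful phase $j$ then has
\begin{equation}
\eta_j\ge a\,q^{0.9J-1}2^{-0.1J}\ge a\,q^{0.8J-1}.
\end{equation}
Consequently,
\begin{equation}
F(x_j)-F^\star\le\frac Z{\eta_j}\le Jq^{-0.8J}\le q^{-J/2}\le\epsilon.
\end{equation}
The total failure probability is at most $1/200+1/200$.
\end{proof}

If $F$ is also $\mu$-strongly convex, as in Ref.~\cite{KMTY}, then a $(\mu\epsilon^2/2)$-minimizer lies within distance $\epsilon$ of $x^\star$.
Theorem~\ref{th:upper} therefore locates the minimizer with $1/\mu$ and $1/\epsilon$ appearing only inside logarithms.

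\subsection{Time complexity}\label{sec:time}

Our theorems concern queries.
We briefly describe the remaining work for $q=2$, counting arithmetic operations at unit cost.

The model is a table of $N(d+1)$ numbers, which changes only during passes.
If it is kept in a quantum random access memory~\cite{GLM}, computing $r_k(x)$ takes $O(d)$ arithmetic operations and memory reads in addition to the queries.
The table can also be avoided.
The function $m_k$ is determined by the pairs $(x,\hat\sigma)$ selected in the earlier successful phases, and it can be recomputed from them with $O(J)$ queries.
This multiplies the query count by $O(L)$ and removes the need for a working memory of size proportional to $N$.

Stage (i) needs no access to the terms.
Suppose that $K$ is given by a membership test together with an inscribed and a circumscribed ball.
The function $\Psi$ is a sum of $O(dL)$ explicit functions, each of which is the maximum of at most two affine functions.
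With high probability, its oscillation is $2^{O(L)}$ throughout.
Log-concave sampling~\cite{LV,LV2} then provides a sample mean satisfying (\ref{eq:mean}) and a constant-factor approximation of the covariance matrix.
The time for this is polynomial in $d$, $L$ and the logarithm of the ratio of the two radii.

Finally, (\ref{eq:var}) involves at most $N+1$ vectors.
We may therefore take $\hat\sigma(w)=\|Aw\|$, where $A$ is a rescaled Johnson--Lindenstrauss projection~\cite{JL} of a square root of the sample covariance, with $O(\log(NSJ))$ rows.
Testing whether an index is flat then takes $\widetilde O(d)$ operations.
At the price of a small additional failure probability, the work beyond the oracle calls is thus $\widetilde O(d)$ operations per query, plus classical work that depends on $N$ only through logarithms.

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality of our method}

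We first show that the dependence on $N$ and $\epsilon$ in (\ref{eq:tight}) is necessary already for one variable.

\begin{theorem}\label{th:qlower}
Let $N\ge3$, $d\ge1$ and $0<\epsilon\le1/(4N)$.
Suppose that a quantum algorithm finds an $\epsilon$-minimizer with probability at least $2/3$ for every instance on $K=[0,1]^d$ that satisfies Assumptions~\ref{ass:convex} and \ref{ass:oracle}.
Then it makes
\begin{equation}
\Omega\left(\frac{N\log(1/\epsilon)}{\log(N\log(1/\epsilon))}\right)
\end{equation}
queries in the worst case.
\end{theorem}

Our hard functions depend only on the first coordinate, so we describe them on $[0,1]$.
Their minimizer lies in a nested sequence of intervals, and each interval is selected by a sum of $N$ hidden integers.

Fix an integer $h\ge1$ and put
\begin{equation}
M:=(4hN)^2,\qquad W:=NM,\qquad\theta:=\frac1{6W}.
\end{equation}
A \emph{node} is a string $v$ of length $|v|\le h$ over $\{0,\dots,W-1\}$.
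The empty string has the interval $I_\emptyset=[0,1)$.
For $|v|<h$, we divide $I_v$ into $2W$ equal half-open pieces and call the first $W$ of them $I_{v0},\dots,I_{v(W-1)}$.
Each such node carries a label $b_v\in\{0,\dots,M-1\}^N$, whose sum is $s(b_v):=\sum_kb_{v,k}<W$.
Define
\begin{equation}
\varphi_{v,k}(x):=\begin{cases}c-Nb_{v,k}&\text{if }x\in I_{vc},\\ W+Nb_{v,k}&\text{if $x$ is in the right half of }I_v,\\ 0&\text{if }x\notin I_v,\end{cases}
\end{equation}
and
\begin{equation}
g_k(x):=\sum_{|v|<h}\theta^{|v|+1}\varphi_{v,k}(x)\quad(x<1),\qquad g_k(1):=1,\qquad f_k(x):=\int_0^xg_k(y)\,dy.
\end{equation}
The labels determine a path $v_0,\dots,v_h$, in which $v_0=\emptyset$ and $v_j$ is obtained by appending $s(b_{v_{j-1}})$ to $v_{j-1}$.

\begin{lemma}\label{lem:tree}
These functions have the following properties.
\begin{enumerate}
\item[(a)] They satisfy Assumption~\ref{ass:convex}.
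\item[(b)] The answer to a query $(k,x)$ depends on a label $b_v$ only through $b_{v,k}$, and only if $x\in I_v$.
\item[(c)] If $2\epsilon(12W^2)^h<1$, every $\epsilon$-minimizer is at distance less than $(2W)^{-h}$ from $I_{v_h}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{th:qlower}]
Let
\begin{equation}
h:=\left\lfloor\frac{\ln(1/\epsilon)}{11\ln(N\ln(1/\epsilon))}\right\rfloor.
\end{equation}
If $h=0$, it suffices to prove a bound of $\Omega(N)$.
Take $f_k(x)=\pm x$, except that $f_N=0$ when $N$ is even.
The slope of $F$ has absolute value at least $1/N$, so an $\epsilon$-minimizer is within $1/4$ of the optimal endpoint.
It therefore reveals the majority of the signs, which requires $\Omega(N)$ queries~\cite{BBCMW}.

Now let $h\ge1$.
We have $h\le\ln(1/\epsilon)$ and $N\ln(1/\epsilon)>7$, and hence
\begin{equation}
24W^2=6144\,h^4N^6<(N\ln(1/\epsilon))^{11}.
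\end{equation}
The hypothesis of Lemma~\ref{lem:tree}(c) follows.
Put $n:=\lfloor(N-1)/2\rfloor$.
We show that $T=hn$ queries are not enough, which proves the theorem.
We may defer all measurements to the end.

Give every node of length less than $h$ an independent uniform background label.
Draw further independent uniform labels $b^{(1)},\dots,b^{(h)}$, and let $v_j$ be the string $s(b^{(1)})\cdots s(b^{(j)})$.
Let $P_j$ be the oracle in which the nodes $v_0,\dots,v_{j-1}$ carry $b^{(1)},\dots,b^{(j)}$ and all other nodes carry their background labels.
The actual input is $P_h$, and its path is $v_0,\dots,v_h$.
By Lemma~\ref{lem:tree}(b), $P_j$ and $P_h$ agree on all query points outside $I_{v_j}$.

Split the queries into $h$ consecutive blocks of $n$ queries.
Consider the \emph{hybrid run}, which uses $P_j$ in block $j$.
Fix $j$ and condition on the background labels and on $b^{(1)},\dots,b^{(j-1)}$.
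This fixes $v_{j-1}$ and the state at the start of block $j$.

By Lemma~\ref{lem:tree}(b), the part of $P_j$ that acts on index $k$ depends on $b^{(j)}$ only through its $k$th coordinate.
After at most $n$ queries of the block, the state is therefore a sum of vectors, each depending on at most $n$ coordinates of $b^{(j)}$.
The probability $p$ of any fixed measurement event is then a sum of terms, each depending on at most $2n\le N-1$ coordinates.
Given any $N-1$ coordinates, $s(b^{(j)})$ is uniform modulo $M$.
Thus, for every residue $c$,
\begin{equation}
\E\left[p\cdot\mathbf 1\{s(b^{(j)})\equiv c \bmod M\}\right]=\frac{\E p}M. \label{eq:secret}
\end{equation}

We use this identity twice.
First, just before a query in block $j$, let $p_c$ be the probability that the query point lies in an interval $I_{v_{j-1}c'}$ with $c'\equiv c\bmod M$.
Since $\sum_cp_c\le1$, summing (\ref{eq:secret}) over $c$ shows that the expected probability of querying inside $I_{v_j}$ is at most $1/M$.
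If $\psi$ is the hybrid state at this moment, it follows that $\E\|(P_h-P_j)\psi\|\le2/\sqrt M$, and the same holds for inverse and controlled queries.
By the triangle inequality over all queries, the expected distance between the final states of the actual and hybrid runs is at most
\begin{equation}
\frac{2T}{\sqrt M}\le\frac14.
\end{equation}

Second, at the end of the hybrid run, let $p_c$ be the probability that the output is at distance less than $(2W)^{-h}$ from some $I_{v_{h-1}c'}$ with $c'\equiv c\bmod M$.
These intervals have length $(2W)^{-h}$, so a point is that close to at most three of them.
Hence $\sum_cp_c\le3$.
By (\ref{eq:secret}), the hybrid output is that close to $I_{v_h}$ with probability at most $3/M$.

By Lemma~\ref{lem:tree}(c), the actual run succeeds with probability at most $1/4+3/M<2/3$ on average over the inputs.
\end{proof}

\begin{corollary}\label{cor:tight}
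Fix $\alpha\in(0,1/2]$.
For $d\le N^{1/2-\alpha}$ and $2^{-N}\le\epsilon\le1/(4N)$, the worst-case bounded-error quantum query complexity of finding an $\epsilon$-minimizer under Assumptions~\ref{ass:convex} and \ref{ass:oracle} is $\Theta(N\log(1/\epsilon)/\log N)$.
The implied constants depend only on $\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:upper} with $q=\max\{2,N^{\alpha/7}\}$.
Then $J_q=O(\log(1/\epsilon)/\log N)$, and
\begin{equation}
q^6d\sqrt N\log(2dJ_q)=O(N^{1-\alpha/7}\log N)=O(N).
\end{equation}
The lower bound follows from Theorem~\ref{th:qlower}, since $\ln(1/\epsilon)\le N$.
\end{proof}

\subsection{Comparison with classical methods}

We next show that no classical method, including Monte Carlo methods with variance reduction, attains the same bound.
The construction adapts to sums the hard instance of Carmon, Jambulapati, Jin and Sidford~\cite{CJJS} for minimizing a maximum of $N$ functions.
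A chain of constraints is hidden among the terms, and each link can be found only after the preceding one.

\begin{theorem}\label{th:clower}
Let $d$ be larger than an absolute constant, let $N\ge1$, and let $0<\epsilon\le1/(N\sqrt d)$.
Suppose that a randomized classical algorithm finds an $\epsilon$-minimizer with probability at least $2/3$ for every instance on the Euclidean unit ball that satisfies Assumption~\ref{ass:convex}.
Then it makes $\Omega(N(d/\log d)^{1/3})$ queries in the worst case.
\end{theorem}

\begin{proof}
Put
\begin{equation}
n:=\left\lfloor\left(\frac d{512\ln d}\right)^{1/3}\right\rfloor,\qquad s:=\frac1{\sqrt{2n}},\qquad\tau:=\frac s{2n}.
\end{equation}
Draw vectors $w_1,\dots,w_n\in\{\pm d^{-1/2}\}^d$ and indices $k_1,\dots,k_n\in[N]$ uniformly and independently.
Define the links
\begin{equation}
\phi_1(x):=s-w_1\cdot x,\qquad\phi_t(x):=(w_{t-1}-w_t)\cdot x-\tau\quad(2\le t\le n),
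\end{equation}
and the terms
\begin{equation}
f_k(x):=\frac14\max\left(\{0\}\cup\{\phi_t(x):k_t=k\}\right).
\end{equation}
The oracle returns the subgradient $0$ if $f_k(x)=0$.
Otherwise it returns $\nabla\phi_t/4$ for the first link attaining the maximum.
All subgradients have norm at most $1/2$, so Assumption~\ref{ass:convex} holds.
Below, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in $N$.

By Hoeffding's inequality, all inner products between distinct $w_t$ have absolute value at most $1/(2n)$, except with probability $n^2e^{-d/(8n^2)}=o(1)$.
In that case their Gram matrix has all eigenvalues at least $1/2$.
The equations $w_t\cdot x=s$, $t\in[n]$, then have a solution with $\|x\|^2\le2ns^2=1$, and so $F^\star=0$.
An $\epsilon$-minimizer must satisfy $\phi_t(x)\le4N\epsilon$ for every $t$.
Summing over $t$ gives
\begin{equation}
w_n\cdot x\ge s-n\tau-4nN\epsilon\ge s/4, \label{eq:last}
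\end{equation}
where we used $N\epsilon\le d^{-1/2}$ and $512n^3\le d$.

Consider an algorithm with at most $T=nN/20$ queries, and fix its random bits.
We run it against a simulated oracle that keeps a counter $p$, initially $0$.
On a query $(k,x)$, the simulated oracle first increases $p$ by one if $p<n$ and $k=k_{p+1}$.
It then answers as if only the links $1,\dots,p$ existed.

Suppose that the counter equals $p$ just before a given query $(k,x)$.
This event and the query are determined by $w_1,\dots,w_p$ and $k_1,\dots,k_{p+1}$.
The simulated answer is correct unless $k_t=k$ and $\phi_t(x)>0$ for some $t\ge p+2$.
For such $t$, the variables $k_t$, $w_{t-1}$ and $w_t$ are independent of the run so far.
By Hoeffding's inequality, the probability of an incorrect answer is at most
\begin{equation}
\frac nN\,e^{-\tau^2d/4}\le\frac nN\,d^{-16}.
\end{equation}
Hence the actual and simulated runs coincide except with probability $n^2d^{-16}=o(1)$.

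Call an increase of the counter \emph{fast} if it occurs within $N/10$ queries after the previous increase, or after the start in the case of the first increase.
Once the counter has reached $p$, the queries up to the next increase follow a sequence determined by the first $p$ links and their indices.
Since $k_{p+1}$ is independent of this sequence, the probability of a fast increase is at most $1/10$.
To reach $n$ within $T$ queries, the counter needs at least $n/2$ fast increases.
By Markov's inequality, this has probability at most $1/5$.

The event that the counter stays below $n$, and the simulated output on this event, do not depend on $w_n$.
Such an output satisfies (\ref{eq:last}) with probability at most $e^{-s^2d/32}=o(1)$.
The algorithm therefore succeeds with probability at most $1/5+o(1)<2/3$.
\end{proof}

For example, take $d=\lfloor\sqrt N\rfloor$ and $\epsilon=N^{-2}$.
Our method makes $\widetilde O(N)$ queries.
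Every classical method needs $\Omega(N^{7/6}/\log^{1/3}N)$ queries, and both baselines of Sec.~\ref{sec:problem} use about $N^{3/2}$.

\subsection{Related previous works}

The closest quantum algorithm is that of Zhang, Zhang, Fang, Wang and Li~\cite{ZZFWL}, which also alternates full passes with quantum estimates.
For smooth terms and a strongly convex objective with condition number $\kappa$, it makes
\begin{equation}
\widetilde O\left(N+\sqrt d+\sqrt\kappa\left(N^{1/3}d^{1/3}+N^{-2/3}d^{5/6}\right)\right)
\end{equation}
gradient queries.
This can be smaller than (\ref{eq:main}) for well-conditioned problems in high dimension, while our bound does not involve $\kappa$ at all.
Sidford and Zhang~\cite{SZ} minimize Lipschitz convex expectations with $\widetilde O(\min\{d^{3/2}\epsilon^{-1},d^{5/8}\epsilon^{-3/2}\})$ queries.
Liu and Ji~\cite{LJ} sparsify a class of generalized linear models with about $\sqrt{Nd}/\epsilon$ row queries, where $\epsilon$ is a relative error.
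Like the method of Ref.~\cite{KMTY}, these two algorithms can be sublinear in $N$ at moderate precision.

Apers and Gribling~\cite{AG} note that a cutting-plane method with Grover search solves a linear program with $N$ constraints using $\widetilde O(d\sqrt N)$ row queries.
There, one violated constraint is already a valid cut.
For a sum, the subgradient of one term is in general not a valid cut, because it can be cancelled by the other terms.
The model and its updates are our way of dealing with this cancellation.

Classically, Dong, Jiang, Lee, Padmanabhan and Ye~\cite{DJLPY} reach high precision with $\widetilde O(\sum_kd_k)$ queries when $f_k$ depends on $d_k$ variables.
For general terms this is $\widetilde O(Nd)$.

Several ingredients of our method are borrowed.
Occasional full passes at a randomly selected iterate come from stochastic variance reduction~\cite{JZ}.
Querying the mean of a log-concave distribution extends the center-of-gravity method~\cite{Levin,Newman}.
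The potential $\Phi$ and Lemma~\ref{lem:volume} are standard in the analysis of continuous exponential weights~\cite{Cover,HAK}.
To our knowledge, the update (\ref{eq:u}), the partial replacement (\ref{eq:proposal}) and the resulting inequality (\ref{eq:drift}) are new.
They are what allow variance reduction without smoothness.

The proof of Theorem~\ref{th:qlower} combines the hybrid argument~\cite{BBBV}, in a form used for convex optimization in Ref.~\cite{GKNS}, with the degree argument for parity~\cite{BBCMW}.
Besides Ref.~\cite{CJJS}, the proof of Theorem~\ref{th:clower} draws on Nemirovski's use of hidden random directions~\cite{Nemirovski}.
For a single convex function, quantum lower bounds nearly linear in $d$ were recently obtained in Refs.~\cite{Childs,ACFHKOV}.

\section{Summary}\label{sec:summary}

We gave a quantum algorithm that minimizes an average of $N$ Lipschitz convex functions on a convex body in $\mathbb R^d$ with $\widetilde O(N+d\sqrt N)$ value and subgradient queries.
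It applies QAE and amplitude amplification to the errors of affine lower bounds, and it improves these bounds with a small number of passes.
For $d\le N^{1/2-\alpha}$ and $2^{-N}\le\epsilon\le1/(4N)$, its query count $O(N\log(1/\epsilon)/\log N)$ is optimal up to a constant factor.
For large $d$ in this range and inverse polynomial $\epsilon\le1/(N\sqrt d)$, classical algorithms need more queries by a factor of $\Omega((d/\log d)^{1/3})$.

Two gaps remain.
We have not shown that the term $d\sqrt N$ is necessary when $1\ll N\ll d^2$.
The classical complexity is also undetermined, since our lower bound is about $Nd^{1/3}$ and the cutting-plane bound is about $Nd$.
In addition, our constants were chosen to keep the proofs short, and they would have to be reduced greatly for a practical implementation.

\appendix

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

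\begin{proof}
First find $R:=\max_kr_k$ by the algorithm of D\"urr and H{\o}yer~\cite{DH}.
With $O(\sqrt N\log(1/\gamma))$ queries, this fails with probability at most $\gamma/3$.
If $R=0$, output $\hat r=0$.
Otherwise two queries prepare
\begin{equation}
\frac1{\sqrt N}\sum_k\ket k\left(\sqrt{1-\frac{r_k}{2R}}\ket0+\sqrt{\frac{r_k}{2R}}\ket1\right).
\end{equation}
We truncate the ratios at $1/2$, so that the circuit is defined even if maximum finding has failed.
When $R$ is correct, the flag equals $1$ with probability $p=r/(2R)\in[1/(2N),1/2]$.

By (\ref{eq:QAE}) with $t=O(\sqrt N/\delta)$, QAE estimates $p$ with relative error at most $\delta/3$.
The median $\hat p$ of $O(\log(1/\gamma))$ runs has this accuracy except with probability $\gamma/3$.
Then $\hat r:=2R\hat p/(1-\delta/3)$ satisfies (a).

To obtain an index, apply a number of amplitude amplification iterations drawn uniformly from $\{0,\dots,\lceil\sqrt N\rceil-1\}$, and measure.
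Since $2\sqrt{p(1-p)}\ge N^{-1/2}$, the flag equals $1$ with probability at least $1/4$ (Lemma~2 of Ref.~\cite{BBHT}).
Amplification preserves the direction of the flagged component.
Conditioned on the flag being $1$, the index therefore has exactly the distribution in (b).
With $O(\log(1/\gamma))$ attempts, we obtain an index except with probability $\gamma/3$.

Given $R$, the estimation and the sampling are independent.
Conditioned on the absence of all three failures, the output thus satisfies (a) and (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

\begin{proof}
All probabilities and expectations in this proof refer to $y\sim\pi_\Psi$.
For $w\in\mathbb R^d$, define the event
\begin{equation}
E_w:=\{w\cdot(y-x)\ge\sigma(w)/10\}.
\end{equation}
For $w\ne0$, let $Y=w\cdot(y-\bar x)/\sigma(w)$.
By (\ref{eq:mean}), $E_w$ occurs whenever $Y\ge1/10+a$.
The density of $Y$ is at most $1$ and $a\le1/100$, so (\ref{eq:logconcave}) gives
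\begin{equation}
\Pr[E_w]\ge1/e-0.11\ge1/4. \label{eq:quarter}
\end{equation}
This also holds trivially for $w=0$, in which case we set $Y=0$.

In case (A), $u\ge0$, and on $E_{\nabla h_k}$ we have $h_k\ge1$, so that $u\ge\delta a$.
In case (B), $u\ge0$, and on $E_{\nabla m}$ we have $\eta(m-m(x))\ge2a$, so that $u\ge a\ge\delta a$.
In both cases,
\begin{equation}
-\ln\E e^{-u}\ge1-\E e^{-u}\ge\frac{1-e^{-\delta a}}4\ge\frac{\delta a}5.
\end{equation}
The claim for these cases follows from (\ref{eq:increment}).

In case (C), put $b:=100a/\delta$, which is at most $1/2$.
We define a function $\tilde u\le u$ as follows.
If $k$ is flat, let $w:=\nabla u$ and
\begin{equation}
\tilde u(y):=u(y)=w\cdot(y-x)+\eta\hat r.
\end{equation}
Since $\sigma$ satisfies the triangle inequality, (\ref{eq:var}) gives $\sigma(w)\le40a+80a/\delta\le b$.
If $k$ is not flat, then $\sigma(\nabla h_k)>40/\delta$, and hence $\delta h_k^+\ge4$ on $E_{\nabla h_k}$.
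In this case let $w:=\eta\nabla m$, so that $\sigma(w)\le40a\le b$, and
\begin{equation}
\tilde u(y):=w\cdot(y-x)+4\eta\hat r\,\mathbf 1\{E_{\nabla h_k}\}\le u(y).
\end{equation}
If $\hat r=0$, use the second definition without its last term.

In all these cases, (\ref{eq:mean}), (\ref{eq:quarter}) and $\eta\hat r\le a$ imply
\begin{equation}
\E\tilde u\ge\eta\hat r-ab,\qquad|\tilde u|\le4a+ab+b|Y|\le b(1+|Y|).
\end{equation}
By the tail bound in (\ref{eq:logconcave}), $\E[(1+|Y|)^2e^{(1+|Y|)/2}]$ is at most an absolute constant $C$.
Using $e^{-t}\le1-t+t^2e^{|t|}$ and $a\le b\le1/2$, we obtain
\begin{equation}
-\ln\E e^{-u}\ge1-\E e^{-\tilde u}\ge\E\tilde u-Cb^2\ge\eta\hat r-(C+1)b^2.
\end{equation}
Finally, $b^2=10^4c_0\delta a$.
The choice $c_0=10^{-9}/(C+1)$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

\begin{proof}
Suppose first that $r(x)>0$.
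The sampled index equals $k$ with probability $r_k(x)/(Nr(x))$.
The definition (\ref{eq:proposal}) therefore gives
\begin{equation}
\E_k\left[h_k(x^\star)\mathbf 1\{k\text{ is flat}\}\right]=\frac1{Nr(x)}\sum_k\left(m_k'(x^\star)-m_k(x^\star)\right)=\frac{\rho-\rho'}{r(x)}. \label{eq:flatmean}
\end{equation}
Since $\ell_{k,x}\le f_k$ and $m_k\le f_k$, we have $(\ell_{k,x}-m_k)^+\le r_k$.
Moreover, $\osc(\ell_{k,x}-m_k)\le2$ by (\ref{eq:tangent}).
Hence
\begin{equation}
\E_kh_k^+(x^\star)\le\frac\rho{r(x)},\qquad\E_k\osc(h_k)\le\frac2{r(x)}. \label{eq:hingemean}
\end{equation}
Note also that $\osc(m)\le1$ and that taking the positive part does not increase the oscillation.

In case (A), $r(x)\ge\hat r/2>a/(2\eta)$.
Then (\ref{eq:hingemean}) gives $\E_ku(x^\star)\le2\delta\eta\rho$ and $\E_k\osc(u)\le4\delta\eta$.

In case (B), whether or not $r(x)$ is positive,
\begin{equation}
m(x^\star)\le F^\star\le F(x)\le m(x)+\hat r.
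\end{equation}
Thus $u(x^\star)=0$.
Also, $\osc(u)\le\eta$.

In case (C) with $r(x)>0$, we combine (\ref{eq:flatmean}) and (\ref{eq:hingemean}) with $1\le\hat r/r(x)\le1+\delta$ and $\rho,\rho'\ge0$:
\begin{align}
\E_ku(x^\star)&\le\eta\left(m(x^\star)-m(x)\right)+\eta\,\frac{\hat r}{r(x)}\left((1+\delta)\rho-\rho'\right)\nonumber\\
&\le\eta\left(m(x^\star)-m(x)+(1+3\delta)\rho-\rho'\right).
\end{align}
This is the claimed bound, because $m(x^\star)+\rho=F^\star$.
Furthermore, $\E_k\osc(u)\le\eta+2\eta(1+\delta)\le4\eta$.

In case (C) with $r(x)=0$, no index is flat, and so $\rho'=\rho$.
Then $u(x^\star)=\eta(F^\star-m(x)-\rho')$ and $\osc(u)\le\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

\begin{proof}
Let $\lambda:=1/(1+\osc(\Psi))$.
The set $(1-\lambda)x^\star+\lambda K$ lies in $K$ and has volume $\lambda^d\operatorname{vol}K$.
On this set, convexity gives
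\begin{equation}
\Psi\le\Psi(x^\star)+\lambda\osc(\Psi)\le\Psi(x^\star)+1.
\end{equation}
Therefore $e^{-\Phi(\Psi)}\ge\lambda^de^{-\Psi(x^\star)-1}$, and taking logarithms proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\begin{proof}
Each $\varphi_{v,k}$ takes values in $[-W,2W]$, and a point belongs to at most one interval at each depth.
Moreover, $W\theta/(1-\theta)\le1/5$.
For every $j\ge0$, the total contribution to $g_k(x)$ from nodes with $|v|\ge j$ therefore lies in
\begin{equation}
\left[-\tfrac15\theta^j,\ \tfrac25\theta^j\right]. \label{eq:tail}
\end{equation}

(a) Taking $j=0$ shows that $|g_k|\le1$.
It remains to prove that $g_k$ is nondecreasing.
Let $0\le x<x'<1$, and let $v$ be the longest node whose interval contains both points.
The proper prefixes of $v$ contribute equally at $x$ and $x'$.
If $|v|=h$, or if both points lie in the right half of $I_v$, then $g_k(x)=g_k(x')$.
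Otherwise $\varphi_{v,k}(x')-\varphi_{v,k}(x)\ge1$, and (\ref{eq:tail}) with $j=|v|+1$ gives
\begin{equation}
g_k(x')-g_k(x)\ge\left(1-\tfrac35\right)\theta^{|v|+1}>0.
\end{equation}
The value $g_k(1)=1$ exceeds all the others.
Hence $f_k$ is convex and $g_k(x)$ is a subgradient at every $x\in[0,1]$.

(b) The terms involving $b_{v,k}$ on the two halves of $I_v$ cancel in the integral of $\varphi_{v,k}$.
This integral is thus independent of the labels.
For $x\notin I_v$, the interval $[0,x]$ contains either all of $I_v$ or none of it, up to a single point.
So neither $f_k(x)$ nor $g_k(x)$ depends on $b_v$.
For every $x$, they involve only the $k$th coordinates of the labels.

(c) Let $g:=\frac1N\sum_kg_k$.
The average of $\varphi_{v,k}$ over $k$ equals $c-s(b_v)$ on $I_{vc}$ and $W+s(b_v)$ on the right half of $I_v$.
Hence $g=0$ on $I_{v_h}$, and every point of this interval minimizes $F$.

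For any other $x\in[0,1)$, let $j\ge1$ be the first index with $x\notin I_{v_j}$.
The nodes $v_0,\dots,v_{j-2}$ contribute zero to $g(x)$, and $v_{j-1}$ contributes a nonzero integer multiple of $\theta^j$.
By (\ref{eq:tail}), $|g(x)|\ge\frac35\theta^j\ge\theta^h/2$.
Since $g$ is nondecreasing, $F(x)-F^\star$ is at least $\theta^h/2$ times the distance from $x$ to $I_{v_h}$, for every $x\in[0,1]$.
For an $\epsilon$-minimizer, this distance is at most $2\epsilon(6W)^h<(2W)^{-h}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).

\bibitem{KMTY} K.~Kaneko, K.~Miyamoto, N.~Takeda, and K.~Yoshino, Linear regression by quantum amplitude estimation and its extension to convex optimization, Phys. Rev. A \textbf{104}, 022430 (2021).

\bibitem{SZ} A.~Sidford and C.~Zhang, Quantum speedups for stochastic optimization, in \emph{Advances in Neural Information Processing Systems} (2023).

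\bibitem{ZZFWL} Y.~Zhang, C.~Zhang, C.~Fang, L.~Wang, and T.~Li, Quantum algorithms and lower bounds for finite-sum optimization, in \emph{International Conference on Machine Learning} (2024).

\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf, Quantum lower bounds by polynomials, J. ACM \textbf{48}, 778 (2001).

\bibitem{BL} J.~R.~Birge and F.~Louveaux, \emph{Introduction to Stochastic Programming}, 2nd ed. (Springer, 2011).

\bibitem{LV} L.~Lov\'asz and S.~Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms \textbf{30}, 307 (2007).

\bibitem{Levin} A.~Yu.~Levin, On an algorithm for the minimization of convex functions, Soviet Math. Dokl. \textbf{6}, 286 (1965).

\bibitem{Newman} D.~J.~Newman, Location of the maximum on unimodal surfaces, J. ACM \textbf{12}, 395 (1965).

\bibitem{AG} S.~Apers and S.~Gribling, Quantum speedups for linear programming via interior point methods, arXiv:2311.03215.

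\bibitem{GLM} V.~Giovannetti, S.~Lloyd, and L.~Maccone, Quantum random access memory, Phys. Rev. Lett. \textbf{100}, 160501 (2008).

\bibitem{LV2} L.~Lov\'asz and S.~Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, in \emph{IEEE Symposium on Foundations of Computer Science} (2006).

\bibitem{JL} W.~B.~Johnson and J.~Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. \textbf{26}, 189 (1984).

\bibitem{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, in \emph{Conference on Learning Theory} (2021).

\bibitem{LJ} C.~Liu and Z.~Ji, Accelerating regression tasks with quantum algorithms, arXiv:2509.24757.

\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan, and G.~Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, in \emph{Advances in Neural Information Processing Systems} (2022).

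\bibitem{JZ} R.~Johnson and T.~Zhang, Accelerating stochastic gradient descent using predictive variance reduction, in \emph{Advances in Neural Information Processing Systems} (2013).

\bibitem{Cover} T.~M.~Cover, Universal portfolios, Math. Finance \textbf{1}, 1 (1991).

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. \textbf{69}, 169 (2007).

\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).

\bibitem{GKNS} A.~Garg, R.~Kothari, P.~Netrapalli, and S.~Sherif, No quantum speedup over gradient descent for non-smooth convex optimization, in \emph{Innovations in Theoretical Computer Science} (2021).

\bibitem{Nemirovski} A.~Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity \textbf{10}, 451 (1994).

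\bibitem{Childs} A.~M.~Childs, Quantum lower bounds for convex optimization and real matrix-vector query problems, arXiv:2609.05679.

\bibitem{ACFHKOV} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L.~Kim, G.~Ozgul, and N.~Voronova, Near-optimal quantum lower bounds for convex optimization via Fourier rank, arXiv:2609.09035.

\bibitem{DH} C.~D\"urr and P.~H{\o}yer, A quantum algorithm for finding the minimum, arXiv:quant-ph/9607014.

\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp, Tight bounds on quantum searching, Fortschr. Phys. \textbf{46}, 493 (1998).

\end{thebibliography}

\end{document}
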